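\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\FF}{\mathbb F}
\newcommand{\len}{\operatorname{len}}
\newcommand{\rk}{\operatorname{rk}}

\title{The Exact Entropy Vectors of 4-Party Stabiliser States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linden, Mat\'u\v{s}, Ruskai and Winter showed that the entropy vectors of 4-party stabiliser states generate the quantum Ingleton cone. We determine these vectors themselves, without rescaling or limits, in all finite local dimensions. The problem splits over the primes. In units of $\log p$, the vectors are those obtained from the integer solutions of an explicit system of linear inequalities by adding GHZ states and applying one further elementary move. For $p=2$, five solutions and one infinite family must be omitted, up to permutation of the parties.

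It follows that all odd primes give the same set, that qubits give a strictly smaller one, and that dimension $p^k$ gives nothing beyond dimension $p$. For every $p$, each integer point in the interior of the Ingleton cone is attained, and so is twice any integer point of the cone. Infinitely many integer points on its boundary are attained for no $p$.
\end{abstract}

\section{Introduction}

\subsection{Background}

The von Neumann entropies of the marginals of a multi-party state form its \emph{entropy vector}. Such vectors are usually studied through the closed convex cone that they generate \cite{Pippenger}. For 4-party stabiliser states this cone was found by Linden, Mat\'u\v{s}, Ruskai and Winter \cite{LMRW}. It is cut out by strong subadditivity, weak monotonicity and the Ingleton inequality.

A cone records only which entropies can be approximated after rescaling. It does not say whether a stabiliser state with a given list of entropies exists. For example, there is an absolutely maximally entangled state of four qutrits but none of four qubits \cite{HS}, and the cone cannot see the difference. In this paper we settle the existence question for four parties, each of arbitrary size.

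\subsection{Inequalities and definitions}

As in \cite{LMRW}, a 4-party stabiliser state is a marginal of a pure stabiliser state on five parties $\cX=\{1,\dots,5\}$. A \emph{vector} is a real function $S$ on the subsets of $\cX$ with $S(\emptyset)=0$ and $S(J)=S(J^c)$. It is \emph{integral} if its values are integers. The letters $a,b,c,d,e$ stand for the five parties in an arbitrary order. We write
\begin{align*}
I_{ab}&=S(a)+S(b)-S(ab),\\
I(a:b|c)&=S(ac)+S(bc)-S(abc)-S(c),\\
I_3(abc)&=I_{ab}-I(a:b|c).
\end{align*}
The \emph{Ingleton cone} $\Lambda$ consists of the vectors that satisfy, for all orderings of the parties,
\begin{equation}\label{eq:cone}
I_{ab}\ge0,\qquad I(a:b|c)\ge0,\qquad I(a:b|c)+I(a:b|d)+I_{cd}-I_{ab}\ge0 .
\end{equation}
The main theorem of \cite{LMRW} states that $\Lambda$ is the closed convex cone generated by the entropy vectors of stabiliser states.

For $K\subseteq\cX$ with $|K|\ge2$, let $G_K$ be the vector of a GHZ state on $K$. Thus $G_K(J)=1$ if $K$ meets both $J$ and $J^c$, and $G_K(J)=0$ otherwise. We call $G_{ab}$ a Bell pair. Let $\delta_{ab}$ equal $1$ on $ab$ and on $cde$ and vanish elsewhere, and put
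\[
\Theta_{ab}=G_{cde}+\delta_{ab}.
\]
Adding $\Theta_{ab}$ lowers $I_{ab}$ by one, so $\Theta_{ab}$ is not itself an entropy vector.

\begin{definition}
A \emph{core vector} is an integral vector that satisfies, for all orderings,
\begin{gather}
I_{ab}\ge0,\qquad I_3(abc)\le0,\tag{C1}\\
I_{ab}+I_{ac}\le S(a),\tag{C2}\\
I_{ab}+I_{ac}+I_{ad}\le S(a)+I(b:c|d).\tag{C3}
\end{gather}
It is \emph{exceptional} if it appears in Table~\ref{tab:exc} for some ordering.
\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l|l}
 & $S(a),\dots,S(e)$ & non-zero $I_{ij}$ & notation of Section~\ref{sec:not}\\ \hline
$E_1$ & $0,1,1,1,1$ & none & $2h_a$\\
$E_2$ & $1,1,1,1,1$ & $I_{ab}=1$ & $h_a+h_b+[ab]$\\
$E_3$ & $1,2,1,1,1$ & $I_{ab}=1$ & $h_a+r_b+[ab]$\\
$E_4$ & $2,1,2,2,2$ & $I_{ac}=I_{ad}=I_{ae}=1$ & $2h_a+h_b+\sigma_a^b$\\
$E_5$ & $6,4,4,4,4$ & $I_{ai}=3$ for all $i\ne a$ & $5h_a+3\sigma_a$\\
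$E_6^{j}$ & $2,j,j,j,j$ & $I_{ai}=1$ for all $i\ne a$ & $(2j-1)h_a+\sigma_a$
\end{tabular}
\caption{The exceptional vectors. In the last row $j$ is any positive integer.}\label{tab:exc}
\end{table}

\begin{definition}\label{def:gen}
Let $p$ be a prime. A vector $S$ is \emph{$p$-generated} if $S=C+X_1+\dots+X_m$ with $m\ge0$, where
\begin{itemize}
\item $C$ is a core vector, and is not exceptional if $p=2$;
\item each $X_i$ is one of the vectors $G_K$ or $\Theta_{ab}$;
\item every partial sum $C+X_1+\dots+X_i$ has $I_{ab}\ge0$ for all pairs $ab$.
\end{itemize}
\end{definition}

\subsection{Entropy cones and exact entropy vectors}

Work since \cite{LMRW} has been concerned mainly with cones. Gross and Walter \cite{GW} showed independently that stabiliser states obey all balanced classical entropy inequalities. Bao, Cheng, Hern\'andez-Cuenca and Su \cite{BCHS} proved that $\Lambda$ is also the 4-party hypergraph cone. Song and Cao \cite{SC} showed that the 4-party cone is the same in every local dimension, that the 5-party cone needs more than the five-variable linear rank inequalities, and that from six parties on the cone depends on the dimension.

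Exact results cover fewer parties or few qubits. Pure stabiliser states of three parties split into Bell pairs and GHZ states, for qubits \cite{BFG} and in square-free dimension \cite{LG}. Entropy vectors of a small number of qubits have been listed by computer \cite{KMP,FKMP}.

Our main result is Theorem~\ref{thm:main}: \emph{the entropy vectors, in units of $\log p$, of pure 5-party stabiliser states whose local dimensions are powers of $p$ are exactly the $p$-generated vectors.} Other dimensions reduce to this case. Theorem~\ref{thm:lattice} compares this set with the integer points of $\Lambda$. It contains the achievability half of the theorem of \cite{LMRW}, for each prime separately and without a computation of extreme rays.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} sets up coordinates and recalls the stabiliser formalism. In Section~\ref{sec:red} we take a state apart by local measurements, which proves that its vector is $p$-generated. In Section~\ref{sec:con} we construct states for the core vectors. Section~\ref{sec:main} combines the two halves and returns to the Ingleton cone. We end with some open questions.

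\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\label{sec:not}

A vector is determined by the five numbers $S(a)$ and the ten numbers $I_{ab}$. We replace the former by numbers $y_a$, defined by
\begin{equation}\label{eq:y}
2S(a)=\sum_{i\ne a}(I_{ai}-y_i).
\end{equation}
Substituting this in $I_3(cde)=S(a)+S(b)-S(c)-S(d)-S(e)-I_{ab}+I_{cd}+I_{ce}+I_{de}$ gives
\[
I_3(cde)=y_a+y_b .
\]
For an integral vector the $y_a$ are therefore all integers or all in $\frac12+\mathbb Z$. The inequalities \eqref{eq:cone} become
\begin{equation}\label{eq:cone2}
I_{ab}\ge0,\qquad I_{ab}\ge y_c+y_d,\qquad I_{ab}+I_{cd}\ge y_c+y_d+2y_e .
\end{equation}

We use three kinds of half-integral vectors.
\begin{itemize}
\item The \emph{edge} $[ab]$ has $I_{ab}=1$ and all other coordinates $I_{ij},y_i$ zero. Its single-party entropies are $\frac12$ at $a,b$ and $0$ elsewhere.
\item The vector $h_a$ has $I=0$, $y_a=-1$ and $y_i=0$ for $i\ne a$. Its single-party entropies are $0$ at $a$ and $\frac12$ elsewhere.
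\item The vector $r_a$ has $I=0$, $y_a=\frac12$ and $y_i=-\frac12$ for $i\neq a$. Its single-party entropies are $1$ at $a$ and $\frac12$ elsewhere.
\end{itemize}
We identify a multigraph on $\cX$ with the sum of its edges. Write $\kappa_J$ for the complete graph on $J$, and put $\sigma_a^b=[ac]+[ad]+[ae]$ and $\sigma_a=\sigma_a^b+[ab]$. Comparing coordinates gives
\begin{gather}
r_a+h_a=r_b+h_b,\qquad r_a+r_b=h_c+h_d+h_e,\qquad \delta_{ab}=r_a-h_b-[ab],\label{eq:id}\\
G_{ab}=2[ab],\qquad G_{abc}=\kappa_{abc},\qquad G_{bcde}=\kappa_{bcde}-h_a,\qquad G_\cX=\kappa_\cX-h_a-r_a,\nonumber\\
\Theta_{bc}+\Theta_{de}=h_a+\sigma_a.\label{eq:W}
\end{gather}
So double edges are Bell pairs and triangles are GHZ states. Reducing multiplicities modulo $2$ shows the following.
\begin{itemize}
\item[($*$)] A multigraph on four vertices with all degrees even is a sum of double edges and triangles, unless it is a 4-cycle with odd multiplicities.
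\end{itemize}

Let $\cY$ be the set of non-negative integer combinations of the $h_a$ and $r_a$. It consists of the vectors with $I=0$ for which every $y_a+y_b$ is a non-positive integer. Indeed, let $y_a$ be the largest coordinate of such a vector. If $y_a\ge0$, the vector is $2y_ar_a+\sum_{i\ne a}(-y_a-y_i)h_i$. If $y_a<0$, it is $-2y_a(h_a+r_a)+\sum_i(y_a-y_i)h_i$. Hence every core vector is $Y+\Gamma$ with $Y\in\cY$ and $\Gamma$ a multigraph. A pair $ab$ is \emph{tight} for $Y$ if $y_a+y_b=0$.

\subsection{Stabiliser states}

We recall the description in \cite{LMRW,GW}. The error group of party $a$, taken modulo its centre, is a finite abelian group $V_a$ of order $d_a^2$, where $d_a$ is the local dimension. Commutators give it a non-degenerate alternating pairing. Pure stabiliser states correspond to the subgroups $L\subseteq\bigoplus_aV_a$ with $L=L^\perp$. The marginal on $J$ is flat, with entropy $\sum_{a\in J}\log d_a-\log|L_J|$, where $L_J$ consists of the elements of $L$ supported in $J$.

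All these groups split into their primary parts, and the entropies add. It therefore suffices to study \emph{$p$-states}, in which every $V_a$ is a $p$-group. We measure their entropies in units of $\log p$ and write $\len M=\log_p|M|$. A $p$-state is \emph{elementary} if the $V_a$ are vector spaces over $\FF_p$. These are the usual stabiliser states of $p$-dimensional qudits.

Replacing each $V_a$ by $L_a^\perp/L_a$ changes no entropy, so we always assume $L_a=0$. Then
\begin{equation}\label{eq:len}
\len V_a=2S(a),\qquad \len L_{ab}=I_{ab},\qquad \len L_{abc}=I_{ab}+I_{ac}+I_{bc}-I_3(abc).
\end{equation}
For $a\notin J$, let $Z_a(J)$ be the projection of $L_{a\cup J}$ to $V_a$. Note that $Z_a(b)\cong L_{ab}$, and that $Z_a(J)\perp Z_a(K)$ when $J$ and $K$ are disjoint.

The sum $L_{ab}+L_{ac}+L_{bc}$ is direct if and only if $Z_a(b)\cap Z_a(c)=0$. We call a state \emph{separated} if this holds for every triple.

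\section{Reducing stabiliser states}\label{sec:red}

\subsection{Local measurements}

Let $M\subseteq V_a$ be isotropic. Measuring $M$ replaces $L$ by $L'=(L\cap M^\perp)+M$. For $a\notin J$, the elements of $L'_J$ come from the elements of $L_{a\cup J}$ whose $a$-component lies in $M$. The new entropies are therefore
\begin{equation}\label{eq:meas}
S'(J)=S(J)-\len\bigl(M\cap Z_a(J)\bigr)\quad(a\notin J),\qquad S'(a)=S(a)-\len M .
\end{equation}

\begin{lemma}\label{lem:qubit}
None of $E_1,E_2,E_3$ is the entropy vector of a $2$-state.
\end{lemma}

\begin{proof}
A party of entropy $1$ has $V_i=\FF_2^2$. On commuting elements supported on such parties, the size of the support is additive modulo $2$. So in a subgroup of $L$ supported on these parties, either no element or half of the elements have support of odd size.

For $E_1$, \eqref{eq:len} shows that $4\cdot3=12$ of the $16$ elements of $L_{bcde}$ have odd support. For $E_3$, exactly one of the four elements of $L_{acde}$ does. Both are impossible. Merging $a$ and $b$ into one party turns $E_2$ into $E_1$.
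\end{proof}

\subsection{The core of a state}

\begin{proposition}\label{prop:nec}
The entropy vector $S$ of any $p$-state is $p$-generated.
\end{proposition}

\begin{proof}
We use induction on $\sum_aS(a)$. Suppose that $z\in Z_a(b)$ has order $p$. Let $K$ consist of $a$ and all $i$ with $z\in Z_a(i)$, and measure $\langle z\rangle$. By \eqref{eq:meas}, the difference $S-S'$ is
\begin{itemize}
\item $G_K$, if $|K|\ge4$;
\item $G_K$ or $\Theta_{K^c}$, if $|K|=3$;
\item $G_{ab}$, if $K=ab$ and $z\notin Z_a(cde)$.
\end{itemize}
In these cases the induction hypothesis applies to $S'$ and we are done. So assume that they never occur. Then the state is separated. Moreover, every element of order $p$ in $Z_a(b)$ lies in $Z_a(cde)$, and hence in the radical
\[
R_a(b)=Z_a(b)\cap Z_a(b)^\perp .
\]

The pairings at $a$ and at $b$ are opposite on $L_{ab}$, so $R_a(b)\cong R_b(a)$. The quotient $Z_a(b)/R_a(b)$ carries a non-degenerate alternating pairing, and so has even length $2\beta_{ab}$. Put
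\[
C=S-\sum_{ab}\beta_{ab}G_{ab}.
\]
Its mutual informations are $I'_{ab}=\len R_a(b)$, and it has the same values $I_3$ as $S$. It suffices to show that $C$ is a core vector, and is not exceptional if $p=2$.

\emph{The core inequalities.} Separatedness and \eqref{eq:len} give (C1). Let $Z=\sum_iZ_a(i)$ and $R=\sum_iR_a(i)$. The groups $Z_a(i)$ are mutually orthogonal, so $Z/R\cong\bigoplus_iZ_a(i)/R_a(i)$ and $R\subseteq Z^\perp$. Since $\len Z+\len Z^\perp=2S(a)$, we get
\begin{equation}\label{eq:R}
\len R\le S(a)-\sum_i\beta_{ai}=C(a).
\end{equation}
As $R_a(b)\cap R_a(c)=0$, this proves (C2).

By \eqref{eq:R}, the kernel of the sum map $R_a(b)\oplus R_a(c)\oplus R_a(d)\to R$ has length at least $I'_{ab}+I'_{ac}+I'_{ad}-C(a)$. Lift the three entries of a kernel element to $L_{ab},L_{ac},L_{ad}$ and add them. This embeds the kernel as a subgroup $N\subseteq L_{bcd}$.

The sum $N+L_{bd}+L_{cd}$ is direct, because $Z_b(a)\cap Z_b(d)=0$ and $Z_c(a)\cap Z_c(d)=0$. The $b$-components of its elements are orthogonal to $Z_b(c)$, so it meets $L_{bc}$ only in the radical. Hence
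\[
\len N+I_{bd}+I_{cd}+2\beta_{bc}\le\len L_{bcd}.
\]
By \eqref{eq:len} this says $\len N\le I'_{bc}-I_3(bcd)$, which proves (C3).

\emph{The exceptional vectors.} Let $p=2$. If $I'_{ij}\le1$, then $Z_i(j)$ has at most one subgroup of order $2$. It is then cyclic, hence isotropic, and so $\beta_{ij}=0$. Thus if $C$ were $E_1$, $E_2$ or $E_3$, we would have $S=C$, contrary to Lemma~\ref{lem:qubit}.

If $C=E_6^j$, then $R$ has order at most $4$ by \eqref{eq:R}. But it contains four distinct subgroups $R_a(i)$ of order $2$, which is impossible.

Finally let $C$ be $E_4$ or $E_5$. Then $\beta_{ij}=0$ for $i,j\ne a$, and $R=R_a(c)\oplus R_a(d)$ has length $C(a)$. For each $i\ne a$ choose a maximal isotropic subgroup $M_i\subseteq Z_a(i)$. It has length $I'_{ai}+\beta_{ai}$. The sum $M=\sum_iM_i$ is isotropic and has length $S(a)$. Measure $M$, so that $S'(a)=0$. By maximality $M\cap Z_a(i)=M_i$, and therefore
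\[
S'(i)=C(i)-I'_{ai}=1\qquad(i\neq a).
\]
The group $Z_a(cd)$ is orthogonal to $Z_a(b)$ and $Z_a(e)$. Hence $M\cap Z_a(cd)\subseteq R+M_c+M_d$, and $S'(cd)\ge C(cd)-C(a)=2$. The same holds for $ce$ and $de$. So $S'=E_1$, which again contradicts Lemma~\ref{lem:qubit}.
\end{proof}

\section{Constructing stabiliser states}\label{sec:con}

In this section all states are elementary. A vector is \emph{realisable} for $p$ if it is the entropy vector of an elementary $p$-state. It is \emph{universal} if it is realisable for every $p$. Tensor products show that both properties are preserved by sums. Each $G_K$ is universal.

\subsection{Codes and moves}

Give each party the values of some linear forms in a variable $\xi$, and take the uniform superposition over $\xi$. The resulting CSS state has
\begin{equation}\label{eq:css}
S(J)=\rk(J)+\rk(J^c)-\rk(\cX),
\end{equation}
where $\rk(J)$ is the $\FF_p$-rank of the forms held by $J$.

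For example, let $q=p^m\ge3$ and $\lambda\in\FF_q\setminus\{0,1\}$. Any two of $\xi_1,\xi_2,\xi_1+\xi_2,\xi_1+\lambda\xi_2$ determine $\xi\in\FF_q^2$. This code yields three families of realisable vectors.
\begin{itemize}
\item[(A1)] $2mh_a$. Give the four symbols to $b,c,d,e$.
\item[(A2)] $m(h_a+\sigma_a)$. In addition, give all of $\xi$ to $a$.
\item[(A3)] $kh_a+lh_b+\epsilon[ab]$, for $k,l\ge1$ with $k+l=2m$ and $\epsilon\in\{0,1\}$ of the same parity as $k$. Give the last three symbols to $c,d,e$. Of the $m$ coordinates of $\xi_1$ over $\FF_p$, give the first $(l+\epsilon)/2$ to $a$ and the last $(k+\epsilon)/2$ to $b$.
\end{itemize}

We also need the vector $E_0=r_b+\sigma_a^b$, which violates (C3). By \eqref{eq:css}, the codes in Table~\ref{tab:codes} show that the four vectors listed there are universal.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c|c}
 & $E_2+2\sigma_a^b$ & $E_3+2\sigma_a$ & $E_0+G_{ab}$ & $E_4+G_{ab}$\\ \hline
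$a$ & $\xi_1,\dots,\xi_4$ & $\xi_1,\dots,\xi_5$ & $\xi_1,\xi_2,\xi_3$ & $\xi_1,\xi_2,\xi_3$\\
$b$ & $\xi_1+\xi_4$ & $\xi_1-\xi_4,\ \xi_2-\xi_3,\ \xi_1-\xi_5$ & $\xi_1-\xi_2,\ \xi_2-\xi_3$ & $\xi_1-\xi_2,\ \xi_2-\xi_3$\\
$c$ & $\xi_1,\ \xi_2$ & $\xi_1,\ \xi_2$ & $\xi_1$ & $\xi_1,\ \xi_3+\xi_4$\\
$d$ & $\xi_3,\ \xi_4$ & $\xi_3,\ \xi_4$ & $\xi_2$ & $\xi_2,\ \xi_1+\xi_4$\\
$e$ & $\xi_1+\xi_3,\ \xi_2+\xi_4$ & $\xi_1+\xi_3,\ \xi_5$ & $\xi_3$ & $\xi_3,\ \xi_2+\xi_4$\\ \hline
$S$ & $4,1,2;\ 4,4,3,4$ & $5,3,2;\ 5,5,5,4$ & $3,2,1;\ 3,3,3,2$ & $3,2,2;\ 3,4,4,4$
\end{tabular}
\caption{Four codes over $\FF_p$. The last row gives $S$ on $a,b,c;\ ab,ac,bc,cd$. Each vector is symmetric in $c,d,e$.}\label{tab:codes}
\end{table}

A code can also be attached to an existing state $\phi$ with group $L$ and vector $S$. Let $\xi$ range over an $\FF_p$-space $X$. Let $\pi_J\xi$ denote the values held by $J$, with $\pi_\cX$ injective, and let $v:X\to L^*$ be linear. Let $\phi_\xi$ be the joint eigenvector of $L$ whose eigenvalues are those of $\phi$ shifted by $v(\xi)$. Controlled Pauli gates prepare the stabiliser state
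\[
\sum_{\xi\in X}|\pi_\cX\xi\rangle\otimes|\phi_\xi\rangle ,
\]
for a suitable choice of phases.

If $\pi_{J^c}$ is injective, the marginal on $J$ is the uniform mixture of the states $|\pi_J\xi\rangle\langle\pi_J\xi|\otimes(\phi_\xi)_J$. Two marginals $(\phi_\xi)_J$ are equal if their shifts agree on $L_J$, and orthogonal otherwise. The new entropy is therefore
\begin{equation}\label{eq:attach}
S(J)+\rk(J)+\dim\bigl(v(\ker\pi_J)|_{L_J}\bigr).
\end{equation}

\begin{lemma}[Moves]\label{lem:moves}
Let $S$ be realisable for $p$. It remains so after adding any of the following vectors, provided that $S$ satisfies the stated condition.
\begin{center}
\begin{tabular}{l|l|l}
move & vector added & condition\\ \hline
$\Theta$ & $\Theta_{ab}$ & $I_{ab}>0$\\
$P_0$ at $ab$ & $[ab]+r_a-h_b$ & $y_a+y_b<0$\\
$P_1$ at $ab$ & $[ab]-[cd]+h_e$ & $I_{cd}>\min(I_{ce},I_{de})$\\
$P_2$ at $ab$ & $[ab]-[cd]-[ce]+r_c$ & $I_{cd},I_{ce}>0$\\
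$P_3$ at $ab$ & $[ab]-\kappa_{cde}+h_a+h_b$ & $I_{cd},I_{ce},I_{de}>0$, not all equal to $1$\\
$Q$ & $r_a-[bc]-[de]$ & $I_{ij}>0$ exactly for $ij=bc,de$\\
$T_K$ & $h_b+\sigma_a^b+\sum_{i\in K}\delta_{bi}$ & $K\subseteq cde$, and $I_{bi}>0$ for $i\in K$
\end{tabular}
\end{center}
If the state is separated, then $P_1,P_2,P_3$ need only $I_{ij}>0$ for the subtracted edges, and they produce a separated state.
\end{lemma}

\begin{proof}
For all moves except $T_K$, take $X=\FF_p$, so that $v$ is a single functional on $L$. By \eqref{eq:attach}, the entropy of a cut rises by one if both sides hold $\xi$. If the side $J$ does not hold $\xi$, it rises by one exactly when $v$ is non-zero on $L_J$.

For $\Theta$, give $\xi$ to $c,d,e$, and take $v$ non-zero on $L_{ab}$.

For $Q$, give $\xi$ to $a$ alone, and take $v$ non-zero on both $L_{bc}$ and $L_{de}$. Every triple avoiding $a$ contains one of these pairs. So the entropies of $a$, of each $ai$, and of $bc$ and $de$ rise by one, as required.

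For $P_n$, give $\xi$ to $a$ and $b$. Let $F$ be the set of the $n$ subtracted edges. We need $v$ to be non-zero on $L_{cde}$, non-zero on $L_{ij}$ for $ij\in F$, and zero on $L_{ij}$ for the other pairs in $cde$. The change in entropy is then $G_{ab}+\delta_{ab}+\sum_{ij\in F}\delta_{ij}$, which is the stated vector by \eqref{eq:id}. Any two of $L_{cd},L_{ce},L_{de}$ intersect trivially, and $v$ is found as follows.
\begin{itemize}
\item For $P_0$, the three spaces do not span $L_{cde}$, by \eqref{eq:len}.
\item For $P_1$, the space $L_{cd}\cap(L_{ce}+L_{de})$ has dimension at most $\min(I_{ce},I_{de})$. So $L_{cd}\not\subseteq L_{ce}+L_{de}$.
\item For $P_2$, both $L_{cd}$ and $L_{ce}$ are non-zero modulo $L_{de}$, and no vector space is a union of two proper subspaces.
\item For $P_3$, say $I_{cd}\ge2$. Non-zero elements of $L_{ce}$ and $L_{de}$ span a plane that meets $L_{cd}$ in at most a line. So we can choose three independent elements, one from each space.
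\end{itemize}
In a separated state the three spaces are independent, and $v$ can be prescribed on each of them. The form of the new marginals shows that $Z_i(j)$ can only shrink when $i\notin ab$. Every triple contains such a party $i$, so the new state is separated.

For $T_K$, take $X=\FF_p^2$. Give $\xi$ to $a$, and give $\xi_1,\xi_2,\xi_1+\xi_2$ to $c,d,e$. The code alone has vector $h_b+\sigma_a^b$. For $a\notin J$, the last term of \eqref{eq:attach} can be non-zero only when $J$ is $bc$, $bd$ or $be$. The spaces $L_{bc},L_{bd},L_{be}$ are independent, so these three terms can be chosen separately.
\end{proof}

\subsection{Adding a graph to an element of $\cY$}

We divide $\cY$ into three classes. A vector $Y\in\cY$ is
\begin{itemize}
\item \emph{axial} if $Y=kh_a$ with $k\ge0$;
\item \emph{small} if $Y=r_b$, or $Y=kh_a+u$ with $k\ge1$, $u\in\{h_b,r_b\}$ and $b\neq a$;
\item \emph{large} otherwise.
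\end{itemize}
Every axial or small vector has a tight pair. In the next three lemmas $S=Y+\Gamma$ is assumed to be integral. By \eqref{eq:y}, this fixes the parity of each degree of $\Gamma$.

\begin{lemma}\label{lem:axial}
Let $k\ge1$, and let $\Gamma$ be a multigraph with no edge at $a$. If $S=kh_a+\Gamma$ is not $2h_a$, then for every $p$ it is realised by a separated state.
\end{lemma}

\begin{proof}
If $\Gamma=0$, then $k\ge4$ is even, and (A1) applies.

Let $k=1$. Bell pairs can be split off, so we may take $\Gamma$ simple, with odd degrees at $b,c,d,e$. There are three such graphs. The matching $h_a+[bc]+[de]$ comes from $G_{de}$ by $P_1$ at $bc$. The star $h_a+\sigma_b^a$ is the code used for $T_K$, with $a$ and $b$ exchanged. For $h_a+\kappa_{bcde}$, let $\xi$ range over the 3-dimensional space of flows on $\kappa_{bcde}$, and give each party the values on its three edges. One party has rank $2$ and any two have rank $3$, so \eqref{eq:css} gives the required vector. In both codes the non-zero spaces $Z_i(j)$ at a party $i$ are distinct lines, so the states are separated.

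If $k\ge2$ and $\Gamma$ has an edge $bc$, then $S$ comes from $(k-1)h_a+\Gamma-[bc]+[de]$ by $P_1$ at $bc$. Induction on $k$ finishes the proof.
\end{proof}

We call $E_0,E_2,E_3,E_4$ \emph{sporadic}. Note that no edge of a sporadic vector is a tight pair.

\begin{lemma}\label{lem:small}
If $Y$ is small and $\Gamma$ is simple, then $S=Y+\Gamma$ is universal or sporadic.
\end{lemma}

\begin{proof}
First let $Y=r_b$, so that $b$ is the only vertex of even degree. We use induction on the number of edges. If $b$ is isolated, then $\Gamma$ is a star, a matching or $\kappa_{acde}$. The star gives $E_0$. The vector $r_b+[ac]+[de]$ comes from $G_{bde}$ by $P_2$ at $ac$. We have $r_b+\kappa_{acde}=G_{acde}+(h_b+r_b)$, and $h_b+r_b$ comes from $h_b+[ac]+[de]$ by $Q$.

If $b$ has a neighbour $a$ of degree $1$, then $S$ comes from $h_a+\Gamma-[ab]$ by $P_0$ at $ab$, and Lemma~\ref{lem:axial} applies.

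Otherwise $b$ has two neighbours $c,d$ of degree $3$. Either they are adjacent, or both are adjacent to $a$ and $e$, and then $a$ has a third neighbour. In both cases $\Gamma$ contains a triangle, which we split off. If this leaves $E_0$, then $\Gamma=\sigma_a^b+\kappa_{bcd}$ after relabelling, and we split off $\kappa_{acd}$ instead.

Now let $Y=kh_a+u$ with $k\ge1$. Then $a$ has degree $1$ or $3$.

\emph{Degree $1$.} Up to relabelling there are four cases. In each, $S$ comes from $S'$ by the move shown, applied at the edge that meets $a$.
\begin{center}
\begin{tabular}{c|c|c|l}
$u$ & edge & move & $S'$\\ \hline
$r_b$ & $ab$ & $P_0$ & $(k+1)h_a+\Gamma-[ab]$\\
$h_b$ & $ac$ & $P_1$ & $kh_a+\Gamma-[ac]+[de]$\\
$r_b$ & $ac$ & $P_2$ & $kh_a+\Gamma-[ac]+[bd]+[be]$\\
$h_b$ & $ab$ & $P_3$ & $(k-1)h_a+\Gamma-[ab]+\kappa_{cde}$
\end{tabular}
\end{center}
Lemma~\ref{lem:axial} gives a separated state for $S'$, with two exceptions. In the first row $S'$ may be $2h_a$, and then $S=E_3$. In the last row $k$ may be $1$. Then either $S=E_2$, or $\Gamma-[ab]$ is a non-empty graph on $bcde$ with even degrees, and so has an edge inside $cde$. In the latter case $S'$ is universal by ($*$) and satisfies the condition of $P_3$.

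\emph{Degree $3$.} Relabel so that the neighbours of $a$ are $c,d,e$, and $u$ is one of $h_b,r_c,h_e,r_b$. In these four cases put
\[
(K,k')=(\emptyset,k),\quad(c,k),\quad(cd,k-1),\quad(cde,k-1),
\]
respectively. By \eqref{eq:id}, $S$ comes by $T_K$ from
\[
S'=k'h_a+\Gamma-\sigma_a^b+\sum_{i\in K}[bi].
\]
If $k'\ge1$, then Lemma~\ref{lem:axial} applies unless $S'=2h_a$, in which case $S=E_4$. If $k'=0$, then ($*$) applies unless $u=h_e$ and $\Gamma=\sigma_a^b+[ce]+[de]$. In that case we split off $\kappa_{ace}$ and use the second row of the table above.
\end{proof}

\begin{lemma}\label{lem:large}
If $Y$ is large, then $S=Y+\Gamma$ is universal for every multigraph $\Gamma$.
\end{lemma}

\begin{proof}
We use induction on the weight $-\sum_ay_a$. After splitting off Bell pairs and triangles, $\Gamma$ is simple and triangle-free. We will usually obtain $S$ by one move from $S'=Y'+\Gamma'$, where $Y'\in\cY$ has smaller weight and $\Gamma'$ is simple. Such an $S'$ is universal if $Y'$ is large. By Lemma~\ref{lem:small}, it is also universal if $Y'$ is small and $S'$ is not sporadic.

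\emph{Case 1: $Y=kh_a+lh_b$ with $k,l\ge2$.} If $\Gamma$ has an edge $cd$, use $P_0$ at $cd$. Here $Y'=(k-1)h_a+(l-1)h_b+r_e$ is large. So assume that there is no edge inside $cde$.

Suppose that $\Gamma$ contains $ac$ but not both of $bd$ and $be$. Then $S$ comes from $Y-h_b+\Gamma-[ac]+[de]$ by $P_1$ at $ac$. This vector has the tight edge $de$, so it is not sporadic. The same argument applies after permuting $c,d,e$ or exchanging $a$ and $b$.

If it never applies, then $\Gamma$ is empty, or $[ab]$, or $\sigma_a^b+\sigma_b^a$. The first two are covered by (A3). In the last, $k$ and $l$ are odd, and Lemma~\ref{lem:axial} applies to both terms of $S=(kh_a+\sigma_b^a)+(lh_b+\sigma_a^b)$.

From now on $Y$ is not a combination of two of the $h_i$.

\emph{Case 2: $\Gamma$ is empty.} By \eqref{eq:id} we can write $Y=Y'+r_a$ with $0\ne Y'\in\cY$. Then $S$ comes from $S'=Y'+[bc]+[de]$ by $Q$, and $S'$ is not sporadic. If $Y'$ is axial, integrality makes it a multiple of $h_a$, and Lemma~\ref{lem:axial} applies.

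\emph{Case 3: some edge $ij$ of $\Gamma$ meets every tight pair.} Then $Y'=Y-r_i+h_j$ lies in $\cY$, and $ij$ is not tight for it. So $S$ comes from $S'=Y'+\Gamma-[ij]$ by $P_0$. If $Y'$ were axial, $Y$ would be small. It remains to treat sporadic $S'$.

In that event $ij$ is not tight for $S'$, is not an edge of $S'$, and does not complete a triangle. No such pair exists for $E_0$. For the other three, the possibilities up to symmetry are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$S'$ & $E_2$ & $E_3$ & $E_3$ & $E_4$ & $E_4$\\ \hline
$ij$ & $ac$ & $cd$ & $ac$ & $bc$ & $ab$\\ \hline
$Y$ & $h_b+r_c$ & $2h_a+h_e$ & $h_a+h_d+h_e$ & $2h_a+r_c$ & $h_a+h_b+r_b$
\end{tabular}
\end{center}
Only the third and fifth have $Y$ large. In the third, $S$ comes from $h_a+h_e+[ac]+[ce]$ by $P_1$ at $ab$. In the fifth, $S$ comes from $h_a+r_b+\sigma_a^c+[de]$ by $P_1$ at $ac$. Both of these vectors are universal by Lemma~\ref{lem:small}.

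\emph{Case 4: $\Gamma$ is non-empty, and each edge is disjoint from some tight pair.} Let $y_a$ be the largest coordinate of $Y$. Every tight pair contains $a$. This is clear if $y_a>0$. If $y_a=0$, it holds because at most two coordinates vanish. Consequently $a$ is isolated in $\Gamma$.

Take an edge $bc$. We may assume that $ad$ is tight. If $ae$ is not tight, then no tight pair contains $e$, and we put
\[
S'=(Y-h_e)+\Gamma-[bc]+[ad].
\]
If $ae$ is tight, then $y_a>0$, and we put
\[
S'=(Y-r_a)+\Gamma-[bc]+[ad]+[ae].
\]
In both cases $Y'\in\cY$, and $S$ comes from $S'$ by $P_1$ or $P_2$ at $bc$. Since $Y$ is large and has a tight pair, $Y'$ is not axial. The edge $ad$ is tight for $Y'$, so $S'$ is not sporadic.
\end{proof}

\subsection{Realising the core vectors}

\begin{proposition}\label{prop:core}
Every non-exceptional core vector is universal. The exceptional vectors are realisable for every odd $p$.
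\end{proposition}

\begin{proof}
For odd $p$ we may take $m=1$ in (A1)--(A3). This gives $E_1$, $E_2$ and $h_a+\sigma_a$. The move $P_0$ turns $E_1$ into $E_3$. The vectors $E_4$, $E_5$ and $E_6^j$ are sums of copies of $2h_a$, $h_a+\sigma_a$ and $h_b+\sigma_a^b$.

Now let $S=Y+\Gamma$ be a non-exceptional core vector. Lemma~\ref{lem:large} covers large $Y$.

\emph{Axial $Y=kh_a$.} Here $2S(a)=\sum_iI_{ai}$, so (C2) forces the four numbers $I_{ai}$ to have a common value $m$. If $k=0$, this holds at every party. Then $S=m\kappa_\cX=m(G_\cX+h_a+r_a)$, which is universal by Lemma~\ref{lem:large}. So let $k\ge1$, and write $\Gamma=m\sigma_a+\Gamma'$.

If $m$ is even, split off the Bell pairs $m\sigma_a$ and use Lemma~\ref{lem:axial}. This fails only if $k=2$ and $\Gamma'=0$. Then $m\ge2$ because $S\neq E_1$, and $S$ is $2(h_a+\sigma_a)$ plus Bell pairs. This is covered by (A2).

If $m$ is odd and $\Gamma'$ has an edge $bc$, split off Bell pairs until $m=1$. By \eqref{eq:W}, the remaining vector comes from $(k-1)h_a+\Gamma'$ by the moves $\Theta_{bc}$ and $\Theta_{de}$, in that order. The vector $(k-1)h_a+\Gamma'$ is universal by Lemma~\ref{lem:axial} or ($*$), unless $k=1$ and $\Gamma'$ is a 4-cycle $bcde$ with odd multiplicities. In that case $S$ is $h_a+[cd]+[be]$ plus $G_{abc}$, $G_{ade}$ and Bell pairs.

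If $m$ is odd and $\Gamma'=0$, then $k$ is odd and (C3) reads $k\ge m$. As $S\ne E_6^j$, we have $m\ge3$. If $k\ne m+2$, apply (A1) and (A2) to $S=m(h_a+\sigma_a)+(k-m)h_a$. If $k=m+2$, then $m\ge5$ because $S\ne E_5$, and we use $S=(m-2)(h_a+\sigma_a)+4h_a+2\sigma_a$.

\emph{Small $Y$.} Reduce $\Gamma$ modulo $2$. By Lemma~\ref{lem:small}, we may assume that $S$ is a sporadic vector $E$ plus Bell pairs. There is at least one Bell pair, since $E$ itself is exceptional or violates (C3). The following sums are universal.
\begin{itemize}
\item $E_2+G_{cd}$. It comes from $G_{cde}+G_{cd}$ by $P_3$ at $ab$.
\item $E_3+G_{ij}$ with $i,j\ne a$. It comes from $2h_a+G_{ij}$ by $P_0$ at $ab$.
\item $E_4+G_{ij}=(2h_a+G_{ij})+(h_b+\sigma_a^b)$ with $i,j\ne a$.
\item $E_0+G_{cd}=(r_b+[ae]+[cd])+G_{acd}$.
\end{itemize}
So we may assume that none of these Bell pairs occurs, for any ordering of $c,d,e$.

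We have $2S(a)=1+\sum_iI_{ai}$. By (C2), the four numbers $I_{ai}$ differ by at most one. Their parities then give
\[
I_{ac}=I_{ad}=I_{ae}=m,\qquad I_{ab}=m\pm1 .
\]
\begin{itemize}
\item If $E=E_2$, then by the symmetry between $a$ and $b$ we may assume that some Bell pair meets $a$. Hence $m\ge2$.
\item If $E=E_3$, some Bell pair meets $a$, so $m\ge2$. Now (C3) reads $3m\le3+I_{ab}$, which gives $m=2$ and $I_{ab}=3$.
\item If $E=E_0$, then $m\ge1$, and (C3) reads $3m\le1+I_{ab}$. Hence $I_{ab}\ge2$.
\item If $E=E_4$, some Bell pair meets $a$. Hence $I_{ab}\ge2$.
\end{itemize}
In each case $S$ is a vector of Table~\ref{tab:codes} plus Bell pairs.
\end{proof}

\section{The 4-party entropy vectors}\label{sec:main}

\subsection{The exact characterisation}

\begin{theorem}\label{thm:main}
For a prime $p$ and a vector $S$ on five parties, the following are equivalent.
\begin{enumerate}
\item[(i)] $S\log p$ is the entropy vector of a pure stabiliser state whose local dimensions are powers of $p$.
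\item[(ii)] $S\log p$ is the entropy vector of a pure stabiliser state in which each party $a$ holds $S(a)$ qudits of dimension $p$.
\item[(iii)] $S$ is $p$-generated.
\end{enumerate}
If $p$ is odd, they are also equivalent to:
\begin{enumerate}
\item[(iv)] $I_{ab}\ge0$ for all pairs, and $S-\sum_Kw_KG_K-\sum_{ab}n_{ab}\Theta_{ab}$ is a core vector for some non-negative integers $w_K$ and $n_{ab}$.
\end{enumerate}
The entropy vectors of pure 5-party stabiliser states of arbitrary finite local dimensions are exactly the finite sums $\sum_pS_p\log p$ in which each $S_p$ is $p$-generated.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Proposition~\ref{prop:nec}. Assume (iii). The core vector is realisable by Proposition~\ref{prop:core}. Each $G_K$ can be added by a tensor product. Each $\Theta_{ab}$ can be added by Lemma~\ref{lem:moves}, since $I_{ab}\ge0$ after the step means $I_{ab}\ge1$ before it. With \eqref{eq:len} this gives (ii).

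It is clear that (iii) implies (iv). For the converse let $p$ be odd, and write $S=S'+\sum n_{ab}\Theta_{ab}$ with $S'$ realisable. We use induction on $\sum n_{ab}$. Suppose $n_{ab}>0$. If $I_{ab}>0$ in $S'$, absorb $\Theta_{ab}$ into $S'$. Otherwise $I_{ab}\ge0$ in $S$ forces $n_{cd}>0$ for some pair $cd$ disjoint from $ab$. Then absorb $\Theta_{ab}+\Theta_{cd}$, which is realisable by \eqref{eq:W} and (A2).

The last statement follows from the primary decomposition.
\end{proof}

Thus all odd primes give the same set. The set for $p=2$ is contained in it, and strictly so by Lemma~\ref{lem:qubit}. By contrast, with sufficiently many parties, $\mathbb Z_4$ qudits generate a larger cone than qubits, and the cones of different primes are incomparable \cite{SC}.

\begin{remark}
For $p=2$ and $S(a)\le1$ for all $a$, Theorem~\ref{thm:main} gives $93$ vectors in $11$ orbits. This agrees with the computer enumeration for five qubits in \cite{FKMP}.
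\end{remark}

\subsection{Integer points of the Ingleton cone}

\begin{theorem}\label{thm:lattice}
Let $p$ be any prime, including $2$.
\begin{enumerate}
\item[(a)] Every integral vector in the interior of $\Lambda$ is realisable for $p$.
\item[(b)] If $S\in\Lambda$ is integral, then $2S$ is realisable for $p$.
\item[(c)] For odd $m$, the integral vector $m([12]+[23]+[34]+[14])\in\Lambda$ is not the entropy vector of any $p$-state.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S\in\Lambda$ be integral, and number the parties so that $y_1\ge\dots\ge y_5$. Put $\eta=1$ for (a) and $\eta=0$ for (b). Then every inequality \eqref{eq:cone2} has slack at least $\eta$. Define
\[
\zeta=\max(y_4,\ y_1+y_2+y_3-I_{45}+\eta).
\]
By \eqref{eq:cone2}, $y_4\le\zeta\le y_3$. So $x_i=y_i-\zeta$ is a non-negative integer for $i\le3$. Put $x_4=x_5=0$. Let $P$ be the vector with $y$-coordinates $\zeta+x_i$ and mutual informations
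\[
m_{ab}=\max(0,\ 2\zeta+x_c+x_d+x_e).
\]
We compare $m_{ab}$ with $I_{ab}$. Let $\{i,j,k\}=\{1,2,3\}$.
\begin{itemize}
\item For $ab=45$, the second entry of the maximum is $y_1+y_2+y_3-\zeta\le I_{45}-\eta$.
\item For $ab=i4$ or $i5$, it is $y_j+y_k\le I_{ab}-\eta$.
\item For $ab=jk$, it is $y_i+\zeta$. This is at most $I_{jk}-\eta$ if $\zeta=y_4$. Otherwise it is at most $I_{jk}$, by the Ingleton inequality $I_{45}+I_{jk}\ge y_j+y_k+2y_i+\eta$.
\end{itemize}
Hence
\[
S=P+(\zeta-y_4)h_4+(\zeta-y_5)h_5+\Gamma_0
\]
for a multigraph $\Gamma_0$. If $\eta=1$, then $\Gamma_0$ contains every edge meeting $\{4,5\}$, and it contains all ten edges if $\zeta=y_4$.

If $\zeta\ge0$, then $P=2\zeta G_\cX+\sum_ix_iG_{\cX\setminus i}$. If $\zeta<0$, put $t=-2\zeta$ and choose generic linear maps $\mathbb Q^{x_i}\to\mathbb Q^t$ for $i=1,2,3$. Then $P$ has $y$-coordinates $x_i-t/2$, and $m_{ab}$ is the nullity of the sum map $\bigoplus_{i\notin ab}\mathbb Q^{x_i}\to\mathbb Q^t$. These quantities are additive under direct sums.

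Any triple of maps into a common space is a direct sum of indecomposable triples. These are determined by their dimension vectors, which correspond to the twelve positive roots of $D_4$ \cite{Gabriel}. Up to permuting $1,2,3$, they contribute to $P$ as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c}
$x_1x_2x_3;t$ & $100;0$ & $000;1$ & $100;1$ & $110;1$ & $111;1$ & $111;2$\\ \hline
vector & $G_{2345}$ & $h_1+r_1$ & $r_1$ & $[12]+\Theta_{12}$ & $G_{2345}+\Theta_{23}$ & $h_4+h_5+[45]$
\end{tabular}
\end{center}
Therefore $S$ is the sum of an integral vector $Y+\Gamma$, some $G_K$ and some $\Theta_{ab}$. Here $Y\in\cY$, and the multigraph $\Gamma$ contains $\Gamma_0$. Each $\Theta_{ab}$ comes with its own unit of $I_{ab}$. By Lemma~\ref{lem:moves}, it suffices to realise $Y+\Gamma$ for (a), and $2Y+2\Gamma$ for (b).

(a) If $\zeta=y_4$, then $Y+\Gamma=G_\cX+(Y+h_1+r_1)+(\Gamma-\kappa_\cX)$. The vector $Y+h_1+r_1$ has no tight pair, so it is large and Lemma~\ref{lem:large} applies.

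If $\zeta>y_4$, then $Y-h_4-h_5\in\cY$, so no tight pair meets $\{4,5\}$. Hence $Y$ is large, or $Y=kh_a+h_b$ with $\{a,b\}=\{4,5\}$ and $k\ge1$. By Lemmas~\ref{lem:small} and~\ref{lem:large}, we are done unless $Y+\Gamma$ is $E_2$ or $E_4$ plus Bell pairs. But $\Gamma$ contains all four edges at $a$. So in that case $Y+\Gamma$ is $E_2+2\sigma_a^b$ or $E_4+G_{ab}$ plus Bell pairs, and Table~\ref{tab:codes} applies.

(b) The vector $2Y$ is a core vector, and $2\Gamma$ is a sum of Bell pairs. Proposition~\ref{prop:core} applies unless $Y=h_a$. In that case $\Gamma$ has odd degree at $b,c,d,e$. So it has an edge avoiding $a$, or it contains $\sigma_a$. We then use Lemma~\ref{lem:axial} or (A2), respectively.

(c) Suppose that this vector is $p$-generated. In Definition~\ref{def:gen}, the last step that is not a Bell pair would leave a triangle of positive mutual informations. There is no such triangle, so the vector is a core vector $C$ plus Bell pairs. The $y$-coordinates of $C$ vanish, so (C2) makes $C$ a multiple of $\kappa_\cX$. As $I_{13}=0$, we get $C=0$, and then $m$ is even.
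\end{proof}

Since $\Lambda$ is a rational polyhedral cone, part (b) shows that the $p$-states generate all of it, for each $p$. Part (c) shows that the factor $2$ cannot be replaced by any odd number.

\section{Conclusion}

For four parties, the existence of a stabiliser state with prescribed entropies is now a finite arithmetic condition on those entropies. All obstructions beyond integrality and the Ingleton cone lie on the boundary of the cone. So does all dependence on the prime, and the only prime that behaves differently is $2$.

We have not determined the cone for five parties. Our argument relies on the fact that a measurement lowers the entropy vector in a way that can be undone under a condition on the entropies alone. With one more party, the corresponding conditions involve more general sums of the groups $L_J$, and we do not know how to control them.

\begin{question}
For five parties, is every integer point in the interior of the qubit stabiliser cone attained? Is there a fixed integer $k$ such that $k$ times every integer point of that cone is attained?
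\end{question}

\paragraph{Related work}
Splitting Bell pairs and GHZ states off a stabiliser state by examining its local subgroups is the method of Bravyi, Fattal and Gottesman \cite{BFG}. Section~\ref{sec:red} applies this idea to the entropies only. The parity argument in Lemma~\ref{lem:qubit} is the standard one for additive codes \cite{CRSS}, and the case $E_1$ follows from \cite{HS}. Up to scaling, the coordinates $(I,y)$ are those of the perfect-tensor basis of He, Headrick and Hubeny \cite{HHH}. The removal of the ordering condition in Theorem~\ref{thm:main}(iv) resembles Esparza's reachability criterion for communication-free Petri nets \cite{Esparza}.

\end{document}
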